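# The Price of Advance Notice in Repeated Demand Side Management Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In the repeated game model of demand side management (DSM) due to Song, Xiao and van der Schaar, the peak price stays low as long as $m$ of $N$ consumers with equal shiftable loads shift their consumption each day. We ask how large $m$ can be when the utility company may draw lots but must tell every consumer its duties for the next $L$ days. For shift-or-not decisions, we determine the sustainable fraction $R_L$ for every discount factor and every $L$. With identical consumers, no incentive-compatible mechanism exceeds $NR_L$, even with private recommendations, and a public lottery between two blocks of days sustains more than $NR_L-5$. As a function of the ratio of the peak surcharge to the discomfort cost, $R_L$ is continuous. It is constant on one interval for each fraction in $[0,1)$ with denominator at most $L$, and strictly increasing elsewhere. For $L\ge2$ there are parameter intervals on which round robin can be beaten, but only by sometimes giving a consumer a lighter stretch of days than round robin ever would.

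***Keywords—Demand Side Management; Repeated Games; Advance Notice; Public Randomization; Farey Fractions.***

## I. INTRODUCTION

A utility company that wants to cut its peak load needs only some of its customers to move their consumption on any given day. Song, Xiao and van der Schaar [1] model this as a repeated game. The duty to shift rotates, and consumers comply because a refusal brings the high price for good. A footnote in [1, Sec. III-D] remarks that recommendations may also be issued in real time or several days ahead. For a deterministic calendar this choice does not affect incentives, since every consumer can compute its future anyway.

The choice matters once the utility company draws lots. A consumer is most tempted to quit just before a busy stretch of days. A lottery can conceal such stretches, and advance notice exposes them. How many consumers can be kept shifting when each must know its duties $L$ days ahead?

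### *A. Related Work*

The two extreme notice periods are the standard conventions in repeated games [2]. Ordinary public randomization corresponds to $L=1$; for two players, its equilibrium payoffs at a fixed discount factor are studied in [3], [4]. Deterministic play corresponds to $L=\infty$. The two conventions give the same folk theorem [5], but they can give different payoff sets at every fixed discount factor near one [6]. We know of no earlier work on the notice periods in between.

It is known that withholding information can improve incentives. Examples are delayed signals about past actions [7], signals about future states of a Markov game [8], and job rotation [9]. Here the information concerns a calendar that the designer itself chooses.

Evenly spaced sequences are optimal in many scheduling problems [10], [11]. Our benchmark, Theorem 1, is an elementary instance of that principle. The function it produces is the known devil's staircase of contracted rotations, described by Ding and Hemmer and by Bugeaud; see [12]. Our upper bound attaches cumulative multipliers to participation constraints, a device from contract theory [13]. Table I places the present setting among these.

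TABLE I. COMPARISON WITH EARLIER MODELS

| | Randomization | Notice | Discount factor | Setting |
|---|---|---|---|---|
| [1] | None | Unlimited | Fixed | $m$ of $N$ consumers |
| [3], [4] | Public | One period | Fixed | Two players |
| [5] | None | Unlimited | Tends to 1 | General games |
| This paper | Public or private | Any $L$ | Fixed | $m$ of $N$ consumers |

### *B. Our Contributions*

We use the noiseless threshold price and equal shiftable loads of [1], and the two consumption patterns that its mechanism recommends. In this setting we prove the following.

- *Exact capacity:* A quantity $R_L$, defined by an explicit family of blocks of days, bounds each consumer's long-run share of shifts under every incentive-compatible (IC) mechanism with notice $L$ (Theorem 2).
- *A matching mechanism:* For identical consumers, a two-block public lottery falls short of this bound by less than five consumers, for all parameter values. With $M$ types of consumers the shortfall is less than $5M$ (Theorem 3).
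- *Locking at simple fractions:* The capacity stops responding to the surcharge exactly at the fractions with denominator at most $L$. We compute the endpoints of these plateaus (Theorem 4).
- *Uneven calendars are necessary:* For $L\ge2$ and on explicit parameter intervals, a higher average duty requires occasional extra rest (Theorem 5).

Section II sets up the model and Section III states the results. Section IV solves an example exactly, and Section V concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

### *A. Energy Scheduling Game*

On each day $t=0,1,\dots$, each of $N$ consumers either keeps its desired consumption pattern or shifts its whole shiftable peak load. The peak price is public, and it is low if and only if at least $m$ consumers shift.

We subtract each consumer's low-price bill from its cost and divide by its discomfort from shifting. Shifting then costs $1$ at the low price and at least $1$ at the high price. Not shifting costs $0$ at the low price and $c$ at the high price. Thus $c$ is the ratio of the peak surcharge to the discomfort.

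As for the medium-discomfort consumers of [1], we assume $0<c<1$, so not shifting is dominant in the one-shot game. A consumer minimizes its expected cost, discounted by $\delta\in(0,1)$. Its *type* is $(c,\delta)$, and we write $h=1-\delta$.

### *B. Advance Notice*

The utility company commits to a *mechanism*, which has two parts. The first is a random calendar $x_{i,t}\in\{0,1\}$ with $\sum_i x_{i,t}=m$ on every day, where $1$ means "shift". The second is a filtration $(\mathcal F_{i,t})_t$ for each consumer $i$, describing what it knows when it acts on day $t$. Both parts are independent of the consumers' actions. The information may be private and arbitrarily correlated across consumers.

The mechanism has *notice* $L\in\{1,2,\dots,\infty\}$ if $x_{i,t+s}$ is $\mathcal F_{i,t}$-measurable for all $0\le s<L$. Today counts as one of the $L$ days.

As in [1], nobody shifts again after a high price. Compliance is then optimal if and only if, for every consumer $i$ (with its own $c$ and $\delta$) and every $t$,

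$$\mathbb E\Big[\sum_{s\ge0}\delta^s(c-x_{i,t+s})\,\Big|\,\mathcal F_{i,t}\Big]\ge0\quad\text{almost surely}. \tag{1}$$

Condition (1) is necessary under any punishment, because a consumer who never shifts again pays at most $c$ per day. It is sufficient by the one-shot deviation principle [2]. Refusing a requested shift triggers the high price and costs exactly $c$ per day, while an unrequested shift costs $1$ and changes nothing. We call a mechanism satisfying (1) IC.

### *C. Problem Formulation*

The utility company wants to set the threshold $m$ as high as possible. Call $m$ *sustainable with notice $L$* if some IC mechanism with notice $L$ has $m$ consumers shift every day. The problem is to find the largest such number, $m_L^*$, and a mechanism for it. Clearly $m^*_L$ is nonincreasing in $L$.

## III. OPTIMAL STRATEGIES

We write one consumer's calendar as a 0–1 word $z=z_0z_1\cdots$. Let $A_s(z)=z_0+\dots+z_{s-1}$, and call $\sigma(z)=\sum_s\delta^s(c-z_s)$ the *surplus* of $z$. If $z$ has length $n$, then $\sigma(zy)=\sigma(z)+\delta^n\sigma(y)$. For an infinite word, summation by parts gives

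$$\sigma(z)=\frac ch-h\sum_{s\ge1}\delta^{s-1}A_s(z). \tag{2}$$

### *A. Benchmark – Unlimited Notice*

By (2), the evenly spaced word with $A_s=\lceil s\rho\rceil$ has surplus $(c-F(\rho))/h$, where

$$F(\rho)=h^2\sum_{s\ge1}\delta^{s-1}\lceil s\rho\rceil. \tag{3}$$

The function $F$ is strictly increasing and left-continuous, with $F(0)=0$ and $F(1)=1$. Just to the right of a reduced fraction $p/q<1$ it jumps by

$$W_q=\frac{h^2\delta^{q-1}}{1-\delta^q}.$$

Put $R_\infty=\max\{\rho:F(\rho)\le c\}$. Then $R_\infty=p/q$ for $F(p/q)\le c\le F(p/q)+W_q$. *Round robin* is the calendar that calls consumers $tm,\dots,tm+m-1\pmod N$ on day $t$.

*Theorem 1*: For identical consumers, $m$ is sustainable with unlimited notice if and only if $F(m/N)\le c$, and round robin then sustains it. Hence $m_\infty^*=\lfloor NR_\infty\rfloor$.

*Proof*: Given in Appendix A. □

*Remark:* We do not use the condition $\delta\ge1-1/(N-m+1)$ of [1, Thms. 3 and 4], which does not ensure IC. For $N=2$, $m=1$, $\delta=1/2$ and $c=0.6$ it holds, yet $F(1/2)=2/3>c$. The argument in [1] overlooks that a resting consumer's continuation cost grows by the factor $1/\delta$.

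### *B. Capacity under Finite Notice*

Fix $L<\infty$. The *Farey fractions of order $L$* are the reduced fractions in $[0,1]$ with denominator at most $L$. Let $p/q<p'/q'$ be the consecutive ones for which

$$F(p/q)\le c<F(p'/q'). \tag{4}$$

They satisfy $qp'-pq'=1$ and $q+q'>L$ [14, Ch. III]. Let $v$ be the word of length $q$ with $A_s(v)=\lceil sp/q\rceil$, and set

$$S=\sigma(v^\infty)=\frac{c-F(p/q)}h\ge0,\qquad \kappa=\frac{h}{\delta(1-\delta^q)},\qquad J=\lfloor Lp/q\rfloor+1 .$$

The *level* of a pair $(n,j)$ of positive integers is $e=qj-pn$. The pair is

- a *duty block* if $e=1$ and $n\ge q'$;
- a *refund block* if $e\le0$ and $j\ge J$.

A *block* is a pair of either kind. We identify it with the word of length $n$, containing $j$ ones, defined by

$$A_s=\max\Big\{\Big\lfloor\frac{\min(s,L)\,p}{q}\Big\rfloor+1,\ \Big\lceil\frac{sp+e}{q}\Big\rceil\Big\},\qquad 1\le s\le n. \tag{5}$$

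The duty blocks are $u,uv,uv^2,\dots$, where $u=(q',p')$. A refund block begins in the same way, ahead of the rate $p/q$, and gives the excess back after $L$ days. For example, if $L=2$ and $p/q=1/2$, the duty blocks are $1,110,11010,\dots$, and the shortest refund block is $1100$. There are no refund blocks if $p=0$.

Every block other than $u$ has length greater than $L$ and satisfies $j/n<p'/q'$. For $p\ge1$ and $l\le0$, let $T_l$ be the length of the shortest refund block of level $l$.

*Lemma 1*: (a) A block of length $n$ and level $e$ has surplus

$$\sigma=S(1-\delta^n)-\kappa\delta^q+\kappa\sum_{l=e}^{0}\delta^{T_l}, \tag{6}$$

where the sum is empty for $e=1$. Moreover, $\sigma(u)=(1-\delta^{q'})(c-F(p'/q'))/h<0$.

(b) All infinite concatenations of blocks have the same first $L$ letters.

(c) Every proper suffix of a block has nonnegative surplus.

*Proof*: Given in Appendix B. □

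A *mixture* is a finitely supported probability distribution on blocks. It is *feasible* if $\mathbb E\,\sigma\ge0$, and its *rate* is $\mathbb E\,j/\mathbb E\,n$. Define the *capacity*

$$R_L(c,\delta)=\sup\big(\{p/q\}\cup\{\text{rates of feasible mixtures}\}\big). \tag{7}$$

*Theorem 2*: In every IC mechanism with notice $L<\infty$, a consumer $i$ of type $(c_i,\delta_i)$ satisfies

$$\limsup_{H\to\infty}\frac1H\,\mathbb E\sum_{t<H}x_{i,t}\le R_L(c_i,\delta_i).$$

Consequently $m_L^*\le\sum_iR_L(c_i,\delta_i)$.

*Proof*: We apply (1) only on days when the announced calendar runs ahead of the rate $p/q$, and compare each stretch between two such days with the blocks. Appendix C has the details. □

### *C. Block Lottery Mechanism*

By Lemma 1(b), the utility company can announce $L$ days without revealing which block comes next. Table II uses this to run a public lottery with a constant daily total.

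TABLE II. BLOCK LOTTERY MECHANISM

| Step | Action |
|---|---|
| Input | Blocks $z^\pm=(n_\pm,j_\pm)$ and integers $b_\pm\ge0$ with $N_0=N-b_+n_+-b_-n_-\ge0$. |
| Initialization | Put $b_\pm$ consumers at each position $1,\dots,n_\pm-1$ of $z^\pm$. Put $b_++b_-$ consumers in the *pool*. The other $N_0$ follow round robin with $\lfloor N_0p/q\rfloor$ shifts per day. |
| Each day | The pool shifts. Each consumer inside a block plays its current letter. |
| Each evening | Publicly assign a uniformly random set of $b_+$ pool members to $z^+$ and the rest to $z^-$, counting today as position $0$. Consumers whose block ended today form tomorrow's pool. The others in blocks advance one position. |

*Theorem 3*: Let $L<\infty$ and let the consumers be identical. If $R_L>p/q$, the supremum in (7) is attained by a mixture of at most two blocks. In all cases $R_L<p'/q'$, and for a suitable input the mechanism of Table II is IC, has notice $L$, and has more than $NR_L-5$ consumers shift every day. Hence

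$$NR_L-5<m_L^*\le NR_L. \tag{8}$$

With $M$ types of consumers, $m_L^*>\sum_iR_L(c_i,\delta_i)-5M$.

*Proof*: Given in Appendix D. □

In particular, for identical consumers, private recommendations gain fewer than five consumers over public lotteries.

### *D. Effect of the Notice Period*

For a Farey fraction $p/q<1$ of order $L$, put $\omega=1$ if $p=0$, and otherwise

$$\omega=1-\gamma\delta^{-q},\qquad \gamma=\max_{1\le k\le p}\ \frac1k\sum_{l=1-k}^{0}\delta^{T_l}. \tag{9}$$

*Theorem 4*: Fix $\delta$ and $L<\infty$. The function $c\mapsto R_L$ is continuous and nondecreasing on $(0,1)$. For each Farey fraction $p/q<1$ of order $L$,

$$R_L=p/q\iff F(p/q)\le c\le F(p/q)+\omega W_q .$$

Outside these finitely many intervals, $R_L$ is strictly increasing. For $p\ge1$,

$$1-\delta^{L+1-q}\le\omega\le1-\delta^{q\lfloor L/q\rfloor}. \tag{10}$$

*Proof*: Given in Appendix E. □

Thus lotteries remove every step of the staircase $R_\infty$ whose denominator exceeds the notice. They shorten each remaining step, other than the one at zero, by the factor $\omega$.

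*Corollary 1*: (a) $0\le R_L-R_\infty\le\min\{1/L,\,1-\delta\}$.

(b) For each $\delta$ and almost every $c$, we have $R_L=R_\infty$ for all sufficiently large $L$.

(c) For identical consumers and $L\ge N/\gcd(m,N)$, the number $m$ is sustainable with notice $L$ if and only if round robin sustains it.

*Proof*: Given in Appendix E. □

The last result shows that extra rest, as in the refund blocks, cannot be avoided.

*Theorem 5*: Let $0<p/q<1$ be a Farey fraction of order $L<\infty$, and let

$$F(p/q)+\omega W_q<c\le F(p/q)+W_q .$$

Then $R_L>R_\infty=p/q$. For identical consumers, every IC mechanism with notice $L$ and $m>Np/q$ gives some consumer, with positive probability, $q$ consecutive days with fewer than $p$ shifts.

*Proof*: Given in Appendix F. □

For $p/q=1/2$, this says that on the stated interval more than half of the population can shift daily only if somebody occasionally rests for two days in a row.

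## IV. NUMERICAL RESULTS

Take $\delta=1/2$ and $c=5/6$. Here $c=F(1/2)+W_2$, so $R_\infty=1/2$, and by Theorem 5 lotteries help at every finite notice. Table III lists exact optima.

TABLE III. OPTIMAL MECHANISMS FOR $\delta=1/2$, $c=5/6$

| Notice | $z^+$ (surplus) | $z^-$ (surplus) | $b_+,b_-$ | $m$ of $N$ | $R_L$ | $\nu$ |
|---|---|---|---|---|---|---|
| 1 | $1$ $(-1/6)$ | $10$ $(1/4)$ | 3, 2 | 5 of 7 | $5/7$ | $12/7$ |
| 2, 3 | $110$ $(-1/24)$ | $1100$ $(1/16)$ | 3, 2 | 10 of 17 | $10/17$ | $96/17$ |
| 4, 5 | $1101010$ $(-1/384)$ | $110100$ $(1/64)$ | 6, 1 | 27 of 48 | $9/16$ | $24$ |
| $\infty$ | – | – | 0, 0 | 1 of 2 | $1/2$ | – |

The multiplier $\nu$ certifies optimality: with $\rho$ equal to the listed rate, expression (12) below is nonpositive for every block. Only the first few lengths need checking, because the function $K$ in (12) is concave and every $\Delta(T_l)$ is nonpositive here.

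In this example a second day of notice lowers the sustainable share from 71% to 59%. Effects of this size require rare shifting occasions or impatient consumers. By Corollary 1(a), at the value $\delta=0.995$ used in [1] the whole effect is at most half a percentage point.

## V. CONCLUSIONS

Once the utility company may randomize, the notice period affects how much load can be shifted. For the shift-or-not game with identical consumers, we found the limiting sustainable fraction exactly, and the sustainable number to within five consumers. The constant 5 is not claimed to be optimal. Our guarantee weakens with the number of consumer types, and we have not treated partial shifts or noisy loads.

## APPENDIX

### *A. Proof of Theorem 1*

Round robin calls a consumer at most $\lceil sm/N\rceil$ times in any $s$ consecutive days. By (2), its surplus from any day onward is at least $(c-F(m/N))/h$.

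Conversely, with unlimited notice, (1) holds for the realized calendar. If $F(m/N)>c$, then for some $s_0$ the first $s_0$ terms of (3) already sum to more than $c$. So from every day, each consumer has a stretch of some length $s\le s_0$ with fewer than $sm/N$ shifts, hence with at most $(sm-1)/N$. Concatenating such stretches bounds each consumer's long-run frequency by $m/N-1/(Ns_0)$. This contradicts $\sum_ix_{i,t}=m$. □

### *B. Proof of Lemma 1*

Both terms in (5) grow with $s$ in steps of $0$ or $1$, and (5) gives $A_1=1$ and $A_n=j$. So (5) does define a word $z$. For $s\ge n$ the maximum equals its second term, which is $j+\lceil(s-n)p/q\rceil$. Hence (5), taken for all $s\ge1$, describes $zv^\infty$.

(a) By (2), raising $A_s$ by one for $s=T,T+q,T+2q,\dots$ lowers the surplus by $\kappa\delta^T$. For $e=1$ we have $A_s=\lfloor sp/q\rfloor+1$, which exceeds $\lceil sp/q\rceil$ exactly at the multiples of $q$. So $\sigma(zv^\infty)=S-\kappa\delta^q$.

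Now lower the level from $l+1$ to $l\le0$. The second term of (5) drops by one exactly when $j'=(sp+l)/q$ is an integer. The maximum drops exactly when $j'$ is also at least the first term. This happens exactly when $(s,j')$ is a refund block, that is, for $s=T_l,T_l+q,\dots$. Summing over $l$ and subtracting $\delta^nS$ gives (6).

No fraction with denominator $s\le L$ lies strictly between $p/q$ and $p'/q'$. Therefore

$$\lfloor sp/q\rfloor+1=\lceil sp'/q'\rceil\qquad(1\le s\le L). \tag{11}$$

Thus $A_s(u^\infty)=\lceil sp'/q'\rceil$ for all $s$. This gives the formula for $\sigma(u)$, which is negative by (4).

(b) Let $w$ be the prefix of $u^\infty$ of length $L$. By (5) and (11), every block other than $u$ begins with $w$. A concatenation therefore equals $u^\infty$ or begins with some $u^iw$, which is a prefix of $u^\infty$. In both cases it begins with $w$.

(c) Starting from any $s\ge1$, each term in (5) grows by at most $\lceil rp/q\rceil$ in $r$ steps, and so does their maximum. If $y$ is a proper suffix of length $n'$, then (2) gives $\sigma(yv^\infty)\ge S$. Hence $\sigma(y)\ge S(1-\delta^{n'})\ge0$. □

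### *C. Proof of Theorem 2*

*Step 1: a multiplier.* Fix $\rho\ge R_L$ with $\epsilon=q\rho-p>0$. For $\nu\ge0$ and a word with $n$ letters and $j$ ones, put

$$d=j-\rho n,\qquad \Pi=d+\nu\sigma .$$

A block has $d=(e-n\epsilon)/q\le(1-n\epsilon)/q$ and $|\sigma|\le1/h$, and there are finitely many blocks of each length. Hence the following extrema over blocks are attained:

$$\underline\nu=\max\big(\{0\}\cup\{d/|\sigma|:\sigma<0\}\big),\qquad \bar\nu=\min\{-d/\sigma:\sigma>0\}.$$

We set $\bar\nu=\infty$ if no block has positive surplus.

Every feasible mixture has $\mathbb E\,d\le0$. Apply this to single blocks with $\sigma\ge0$, and to pairs of blocks weighted to have zero mean surplus. It follows that $\underline\nu\le\bar\nu$, and that $\Pi\le0$ on all blocks for every finite $\nu\in[\underline\nu,\bar\nu]$.

Define

$$K(x)=\nu S(1-\delta^x)-\frac{x\epsilon}q,\qquad \Delta(T)=\nu\kappa\delta^T-\frac1q .$$

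The function $K$ is concave with $K(0)=0$, and $\Delta$ is nonincreasing. By (6), a block has

$$\Pi=K(n)-\Delta(q)+\sum_{l=e}^0\Delta(T_l). \tag{12}$$

For the duty blocks, $\Pi\le0$ reads

$$K(q'+iq)\le\Delta(q)\qquad(i\ge0). \tag{13}$$

For the rest of this proof take $\nu=\bar\nu$ if that is finite. Otherwise take $\nu\ge\underline\nu$ so large that $\Delta(L+1)\ge0$. Then at least one of the following holds:

- (A) $\Delta(L+1)\ge0$;
- (B) $K$ is nondecreasing on $[0,q']$.

Indeed, if (A) fails, some block with positive surplus has $\Pi=0$. It is not $u$, so its length $n^*$ exceeds $q'$. Since every $T_l>L$, (12) and (13) give $K(n^*)\ge\Delta(q)\ge K(q')$. Concavity then gives (B).

In both cases $\Delta(q)\ge0$. Under (A) this holds because $q\le L$. Under (B) it holds because $\Delta(q)\ge K(q')\ge0$.

*Step 2: heavy days.* Drop the index $i$ and put $X_t=q\sum_{s<t}x_s-pt$. Call day $t$ *heavy* if $X_{t+r}>X_t$ for $r=1,\dots,L$. By the notice requirement, this event belongs to $\mathcal F_t$.

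Let $y$ be the word played from one heavy day up to the day before the next. Let it have $n$ letters, $j$ ones and level $e=qj-pn$. We claim that

$$\Pi(y)\le0. \tag{14}$$

Count time and $X$ from the start of $y$, so that $X_0=0$ and $X_n=e$. We first show that $X_s\ge e$ for $1\le s\le n$, by downward induction on $s$. A day $s$ with $1\le s<n$ is not heavy, so $X_{s'}\le X_s$ for some $s'\in(s,s+L]$. If $s'\le n$, then $X_{s'}\ge e$ by induction. If $s'>n$, then $X_{s'}>e$ because day $n$ is heavy. Hence

$$A_s(yv^\infty)\ge\Big\lceil\frac{sp+e}q\Big\rceil\qquad(s\ge1). \tag{15}$$

Suppose $e\le0$. Since day $0$ is heavy, $n>L$ and $A_s(y)\ge\lfloor\min(s,L)p/q\rfloor+1$ for $1\le s\le n$. So $(n,j)$ is a refund block $z$, and with (15) we get $A_s(y)\ge A_s(z)$ for all $s\le n$. By (2), $\Pi(y)\le\Pi(z)\le0$.

*Step 3: the case $e\ge1$ of (14).* Let $\tau_l\in\{1,\dots,q\}$ be congruent to $lq'$ modulo $q$. Since $pq'\equiv-1\pmod q$, we have $q\mid sp+l$ exactly when $s\equiv\tau_l$. For the same reason, $n\equiv eq'\pmod q$.

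The right side of (15) exceeds $\lceil sp/q\rceil$ by the number of $l\in\{0,\dots,e-1\}$ with $q\mid sp+l$. So (2) gives $\sigma(y)\le S(1-\delta^n)-\kappa\sum_{l=0}^{e-1}\delta^{\tau_l}$, and therefore

$$\Pi(y)\le K(n)-\sum_{l=0}^{e-1}\Delta(\tau_l).$$

Each $\Delta(\tau_l)\ge\Delta(q)\ge0$. It is thus enough to show that $K(n)\le e\Delta(q)$ or that $K(n)\le\Delta(\tau_{e-1})$.

(a) If $n\ge eq'$, then $n=(e-1)q'+(q'+iq)$ for some $i\ge0$. A concave function vanishing at $0$ is subadditive, so (13) gives $K(n)\le e\Delta(q)$.

(b) If $q'\le n<eq'$, concavity gives $K(n)\le(n/q')K(q')\le e\Delta(q)$.

(c) If $n<q'$ and (B) holds, then $K(n)\le K(q')\le\Delta(q)$.

(d) Let $n<q'$ and let (A) hold. Put $\theta=n/q'$ and $\eta=(1-\delta^n)/(1-\delta^{q'})$. Since $(1-\delta^x)/x$ decreases and $(\delta^{-x}-1)/x$ increases for $x>0$,

$$\theta\le\eta\le\theta\delta^{n-q'},\qquad 1-\eta\ge(1-\theta)\delta^n .$$

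By Lemma 1(a), $S(1-\delta^{q'})<\kappa\delta^q$. Together with (13), this gives

$$K(n)=\theta K(q')+\nu S(1-\delta^{q'})(\eta-\theta)\le\nu\kappa\delta^q\eta-\frac\theta q. \tag{16}$$

If $q'-n<q$, then $\tau_{e-1}=q+n-q'$, and (16) gives $K(n)\le\theta\Delta(\tau_{e-1})\le\Delta(\tau_{e-1})$. If $q'-n\ge q$, then $q+n\le L$, and (16) and (A) give

$$\Delta(q)-K(n)\ge\nu\kappa\delta^q(1-\eta)-\frac{1-\theta}q\ge(1-\theta)\Delta(q+n)\ge0 .$$

This proves (14).

*Step 4: summation.* Let $\mu_t=\nu\delta^{t-t'}$, where $t'\le t$ is the latest heavy day. Let $\mu_t=0$ if there is none, and let $\mu_{-1}=0$. Then $\lambda_t=\mu_t-\delta\mu_{t-1}$ is nonnegative, bounded and $\mathcal F_t$-measurable, and $\sum_{t\le s}\lambda_t\delta^{s-t}=\mu_s$. Multiplying (1) by $\lambda_t$, taking expectations and summing over $t<H$ gives

$$\mathbb E\sum_{t<H}\mu_t(c-x_t)\ge-\nu/h. \tag{17}$$

If an interval $[a,b)$ contains no heavy day, we can move from $a$ to a point of $[b,b+L)$ in hops of length at most $L$, none of which increases $X$. Since $X$ falls by at most $p$ per day, $X_b-X_a\le pL$. Hence

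$$\sum_{a\le t<b}(x_t-p/q)\le L. \tag{18}$$

Now cut $[0,H)$ at the heavy days. Each complete piece $y$ contributes $\Pi(y)\le0$ to $\sum_{t<H}[x_t-\rho+\mu_t(c-x_t)]$. By (18), the first and last pieces together contribute at most $2L+1+\nu/h$. With (17),

$$\mathbb E\sum_{t<H}x_t\le\rho H+2L+1+2\nu/h .$$

Let $H\to\infty$ and then $\rho\downarrow R_L$. Summing over consumers bounds $m$. □

### *D. Proof of Theorem 3*

*Step 1: validity of the mechanism.* Suppose $b_+\sigma(z^+)+b_-\sigma(z^-)\ge0$. Every block begins with $1$, and on each day exactly $b_\pm$ consumers occupy each position of $z^\pm$. So the daily total is

$$m=b_+j_++b_-j_-+\lfloor N_0p/q\rfloor .$$

For a consumer in the lottery, the future is a publicly known proper suffix of a block (empty for pool members), followed by independent draws from $\{z^+,z^-\}$ with odds $b_+:b_-$. By Lemma 1(b), its next $L$ letters are known. The suffix has nonnegative surplus by Lemma 1(c), and the draws have expected surplus $\mathbb E\,\sigma/(1-\mathbb E\,\delta^n)\ge0$. So (1) holds. It holds for the round robin group by Theorem 1 and (4).

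If $R_L=p/q$, take $b_\pm=0$, which gives $m>NR_L-1$. From now on let $R_L>p/q$. We use the definitions in Step 1 of Appendix C with $\rho=R_L$ and $\nu=\underline\nu$, so that $\Pi\le0$ on all blocks.

*Step 2: two optimal blocks.* Since $\rho\le p'/q'$, we have $d(u)\ge0$. So $\underline\nu$ is attained by a block $z^+$ with $\sigma<0$, $\Pi=0$ and $d\ge0$. The last inequality shows that $z^+$ is a duty block with $n_+\epsilon\le1$.

Some block $z^-$ with $\sigma\ge0$ also has $\Pi=0$. Otherwise $\underline\nu<\bar\nu$, and a multiplier strictly between them makes $\Pi<0$ on all blocks. Since $\Pi/n\le-\epsilon/q+O(1/n)$, we would have $\Pi\le-\zeta n$ on all blocks for some $\zeta>0$. Every feasible rate would then be at most $\rho-\zeta$, a contradiction.

Choose reals $f_\pm\ge0$ with $f_+n_++f_-n_-=N$ and $f_+\sigma(z^+)+f_-\sigma(z^-)=0$. Since $\Pi(z^\pm)=0$, the corresponding mixture has rate $\rho$, so the supremum is attained. It puts positive weight on $z^-\ne u$, so $\rho<p'/q'$. Writing $e$ for the level of $z^-$, we have

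$$q\rho N=pN+f_++ef_-. \tag{19}$$

By (12), appending $v$ to a block of length $x$ changes $\Pi$ by

$$D(x)=K(x+q)-K(x)=\nu S(1-\delta^q)\delta^x-\epsilon .$$

*Step 3: if $z^-$ is a refund block, then $|e|\le p+q-2$.* Here $p\ge1$. For $l\le1$ put $s(l)=\lfloor(qJ-l)/p\rfloor\ge L$. Consider a block $(n,j)$ of level $l$ with $j>J$, or equivalently with $n>s(l)$. Then $(n,j-1)$ is a refund block, and by (5) its word is obtained by replacing the $1$ in position $s(l)$ with $0$. Hence

$$\Pi(n,j-1)-\Pi(n,j)=\nu\delta^{s(l)}-1. \tag{20}$$

Suppose $e\le1-p-q$. Apply (20) to the block $(n_-,j_-+1)$, whose level is at most $1-p$. Since $\Pi(z^-)=0$ and $s(1-p)=s(1)+1$, we get

$$\nu\delta^{s(1)+1}\ge1. \tag{21}$$

In particular $\nu\delta^{q-1}\ge1$, and so $\nu\kappa\delta^q\ge1/q$. The equation $\Pi(z^+)=0$ now gives

$$\nu S(1-\delta^{n_+})=\nu\kappa\delta^q-\frac{1-n_+\epsilon}q\ge n_+\epsilon\,\nu\kappa\delta^q .$$

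Since $1-\delta^{n_+}\le n_+h$, it follows that $\nu S(1-\delta^q)\ge\epsilon\nu\delta^{q-1}$. Therefore

$$\Pi(z^+v)=D(n_+)\ge\epsilon\,(\nu\delta^{n_++q-1}-1).$$

If $n_++q\le s(1)$, this is positive by (21), which is impossible. Otherwise (20) applies to $z^+v$. We have $\Pi(z^+v)\ge\epsilon(\delta^{n_+}-1)\ge-h$, and by (21) the replacement adds at least $1/\delta-1>h$. This again produces a block with $\Pi>0$. Hence $|e|\le p+q-2\le2q-3$.

*Step 4: $n_-/n_++|e|\le4q$.* Suppose first that $(n_--q,\,j_--p)$ is a block. Then $D(n_--q)\ge0\ge D(n_+)$. The first inequality forces $\nu S>0$, so $D$ is strictly decreasing and $n_-\le n_++q$. Thus $n_-/n_+\le q+1$. Since $e=1$ or $|e|\le2q-3$, the claim follows.

Otherwise, since $z^-\ne u$, it is a refund block with $j_-\le J+p-1$. Then $n_-=(qj_-+|e|)/p\le L+q+|e|/p$. Using $n_+\ge q'$, $L\le q+q'-1$ and $pq'\ge q-1$, we get

$$\frac{n_-}{n_+}\le1+\frac{2q-1}{q'}+\frac{2q-3}{q-1}\le2q+2 .$$

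Adding $|e|\le2q-3$ proves the claim.

*Step 5: rounding.* Put $b_+=\max\{0,\lfloor f_+-n_-/n_+\rfloor\}$. Put $b_-=\lceil f_-\rceil$ if $b_+>0$, and $b_-=\lfloor f_-\rfloor$ otherwise. In both cases $N_0\ge0$ and the surplus condition of Step 1 holds. Also $f_+-b_+<n_-/n_++1$ and $|f_--b_-|<1$.

The daily total satisfies $qm\ge pN+b_++eb_--(q-1)$. By (19) and Step 4,

$$q(\rho N-m)<\frac{n_-}{n_+}+|e|+q\le5q .$$

Together with Theorem 2, this proves (8). For $M$ types, run one such calendar for each type and let $m$ be the sum of their daily totals. Condition (1) is unaffected. □

### *E. Proof of Theorem 4 and Corollary 1*

Call the set of $c$ satisfying (4) a *cell*. Within a cell the blocks do not depend on $c$, their surpluses increase strictly with $c$, and $p/q\le R_L<p'/q'$. So $R_L$ is nondecreasing. Since $W_q=h\kappa\delta^q$, the two expressions for $\sigma(u)$ in Lemma 1(a) give $F(p'/q')=F(p/q)+W_q/(1-\delta^{q'})$. The claimed plateau therefore lies in the cell, where it is the condition $S\le\omega\kappa\delta^q$.

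*Plateaus.* If $p=0$, the blocks have $\sigma=S(1-\delta^n)-1$. A feasible mixture exists exactly when $S>1$, as claimed.

Let $p\ge1$. The map $(n,j)\mapsto(n+1,j)$ is a bijection from the refund blocks of level $l$ to those of level $l-p$, so $T_{l-p}=T_l+1$. By induction, $\sum_{l=1-k}^0\delta^{T_l}\le k\gamma$ for all $k\ge0$. By (6), every block satisfies

$$\sigma\le S-\omega\kappa\delta^q-\kappa\gamma e .$$

If $S\le\omega\kappa\delta^q$, a feasible mixture therefore has $\mathbb E\,e\le0$, so its rate is at most $p/q$.

If $S>\omega\kappa\delta^q$, let $k$ attain the maximum in (9). Give weight $1/k$ to a refund block of level $1-k$ and the remaining weight to a duty block. Then $\mathbb E\,e=0$, and as both blocks grow longer, $\mathbb E\,\sigma$ tends to $S-\omega\kappa\delta^q>0$. Adding a small weight on $u$ gives a feasible rate above $p/q$.

The bounds (10) follow from $T_l\ge L+1$ and $T_0=q(\lfloor L/q\rfloor+1)$.

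*Strict increase.* If $R_L(c)>p/q$, an optimal mixture for $c$ has positive mean surplus at any larger $c'$ in the cell. Adding a small weight on $u$ raises its rate.

*Continuity.* Take $\rho>R_L(c)$ and a multiplier $\nu$ from Appendix C. Raising $c$ to $c'$ within the cell adds at most $n(c'-c)$ to a block's surplus. Hence $R_L(c')\le\rho+\nu(c'-c)$, which gives right-continuity.

If $R_L(c)>p/q$, then $S>0$ and so $\sigma(z^-v)>0$. Adding a small weight on $z^-v$ to an optimal mixture makes it feasible for slightly smaller $c$. Together with the plateau, this gives left-continuity inside the cell. Finally, as $c\uparrow F(p'/q')$, we have $\sigma(u)\to0$ while $\sigma(uv)$ has a positive limit. So $R_L\to p'/q'$, which is its value at the start of the next cell. This proves Theorem 4.

*Corollary 1(a).* By (8) and Theorem 1, $R_L=\lim_{N\to\infty}m_L^*/N\ge R_\infty$. Both numbers lie in $[p/q,p'/q']$, an interval of length $1/(qq')\le1/L$. Taking expectations in (1) at $t=0$ and summing over consumers gives $m\le Nc$, so $R_L\le c$. Also $F(\rho)\le\rho+h$, so $R_\infty\ge c-h$.

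*Corollary 1(b).* By (10), $\omega\to1$ as $L\to\infty$. So the claim holds on each interval $[F(p/q),F(p/q)+W_q)$. These intervals are disjoint. Their total length is $\sum_q\varphi(q)W_q=1$, where $\varphi$ is Euler's function, because $\sum_q\varphi(q)\delta^q/(1-\delta^q)=\sum_nn\delta^n=\delta/h^2$.

*Corollary 1(c).* For finite $L$, the number $m/N$ is a Farey fraction of order $L$. If $F(m/N)>c$, then $m/N\ge p'/q'>R_L$, so $m$ is not sustainable. The remaining cases are covered by Theorem 1. □

### *F. Proof of Theorem 5*

The first claim follows from Theorem 4 and Section III-A. Suppose that, almost surely, every consumer shifts at least $p$ times in every $q$ consecutive days. In the notation of Appendix C, this means $X_{s+q}\ge X_s$ for all $s$.

Since $q\le L$, a heavy day $t$ then has $X_{t+r}>X_t$ for all $r\ge1$. The calendar from that day onward satisfies $A_r\ge\lfloor rp/q\rfloor+1$ for all $r\ge1$. By (2), its surplus is at most $S-\kappa\delta^q\le0$, and it is negative unless that calendar is $uv^\infty$.

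Being heavy is $\mathcal F_t$-measurable. So (1) implies that, almost surely, each consumer either has no heavy day or eventually plays $v^\infty$. Its long-run frequency is at most $p/q$ in both cases, by (18) in the first. Hence $m\le Np/q$. □
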